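# Sharp Rates of Gaussian Approximation for the Local Linear Error Process Indexed by Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

Cristóbal and Alcalá proved that the error of the $d$-variate local linear smoother at a fixed point, indexed by a compact set of bandwidth matrices, converges weakly to a Gaussian process. Under their assumptions on the data, we study the speed of this convergence, measured by the best coupling in the supremum norm after a deterministic bias is subtracted. Let $N$ be the effective sample size, let the index set have nonempty interior, and let the kernel be spherical, with a smooth profile vanishing to order $r\geqslant0$ at the edge of its support. If $d>2r+1$, the distance has the exact order $N^{-(2r+1)/(2d)}\sqrt{\log N}$. It is $N^{-1/2+o(1)}$ if $d=2r+1\geqslant2$. If $d<2r+1$ it is $O(N^{-1/2})$, and this order is exact for skewed errors.

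*AMS subject classifications:* primary 62G08; secondary 60F17, 62G20.

*Key words and phrases:* bandwidth matrix; error process; local linear smoother; lower bound; strong approximation.

## 1. INTRODUCTION

In nonparametric regression the amount of smoothing is nearly always chosen from the data. A distribution theory for the resulting estimator must therefore treat all the candidate smoothing parameters at once. With several covariates the natural parameter is a matrix, which fixes the size, the shape and the orientation of the window (Ruppert and Wand [21]).

Let $(X_i,Y_i)$, $i\leqslant n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$, $m$ for the regression function and $\sigma^2$ for the conditional variance, and put $\varepsilon_i=Y_i-m(X_i)$. Fix a point $\mathbf x$, a kernel $K$, a compact set $\mathfrak H$ of invertible $d\times d$ matrices and a scale $h=h_n$. We set
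$$N=nh^d,\qquad U_i=(X_i-\mathbf x)/h,\qquad K_H(u)=|\det H|^{-1}K(H^{-1}u).$$
The local linear estimator $\hat m_n(H)$ with bandwidth matrix $hH$ is the intercept $a$ in the minimizer of
$$\sum_{i=1}^n(Y_i-a-b^TU_i)^2K_H(U_i),$$
and is $0$ if the minimizer is not unique. The error process is
$$R_n(H)=\sqrt N\,\{\hat m_n(H)-m(\mathbf x)\},\qquad H\in\mathfrak H .$$

Functional limit theorems for such processes were given by Mack and Müller [14] for one bandwidth and by Müller and Prewitt [15] for a vector of bandwidths. Cristóbal and Alcalá [8, Theorem 3.1] treated full matrices, with $h=n^{-1/(d+4)}$ and a differentiable kernel. Their theorem gives no rate. Einmahl and Mason [9] developed a general theory of local empirical processes, and Armstrong and Kolesár [1] considered growing ranges of a scalar bandwidth.

Our purpose is to find the rate in the theorem of [8]. For a kernel with $L^2$ smoothness $s$ and a mild oscillation condition, we obtain $N^{-s/d}\sqrt{\log N}$ if $s<d/2$. We obtain $N^{-1/2}$ if $s>d/2$ and the kernel is continuous. We then show that, for each of the usual spherical kernels and a full-dimensional set of matrices, no coupling improves the first bound, not even its logarithmic factor. This holds for every distribution satisfying our assumptions. The second bound cannot be improved when the errors are skewed.

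The closest quantitative results descend from Komlós, Major and Tusnády [13]. Rio [18] obtained the rate $n^{-1/(2d)}\sqrt{\log n}$ for Vapnik–Chervonenkis classes of bounded variation. Beck [3] had proved the lower bound $n^{-1/(2d)}$ for Euclidean balls, which differs from Rio's bound by a logarithmic factor. For Lipschitz kernels, Cattaneo and Yu [6] reached, up to logarithms, $N^{-1/\max(d,2)}$ for density estimators and $N^{-1/(d+2)}$ for local polynomial regression. They left optimality open, and noted that no coupling was available to exploit projections of higher order. Cattaneo, Masini and Underwood [5] give couplings of Yurinskii type for general classes and survey the field. Sharp rates over certain whole smoothness classes appear in [17]; see also Ruan [20]. The results of [5, 6, 18] allow the point $\mathbf x$ to vary, whereas we keep it fixed. Our lower bound therefore has to be obtained from the linear images of a single function, all with the same center.

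Several ingredients of the proofs are borrowed. The upper bound controls the velocity of a Gaussian interpolation by an exchangeable pair, as in Bonis [4], with Barker's acceptance rule [2] in place of a Hermite expansion. It works scale by scale and lets summands already made Gaussian smooth the others, as in the Hungarian constructions [13, 23]. The lower bound uses Roth's idea of empty cells [19] and an exponential test function in the spirit of Halász [10]. That function is controlled by the second moment computation familiar from multiplicative chaos [12], together with Hörmander's argument for oscillatory integrals [11].

Section 2 lists the assumptions and reduces the estimator to a linear statistic. Section 3 states the main theorem and the lemmas on which it rests. All proofs are in Section 4.

## 2. LINEARIZATION OF THE LOCAL LINEAR ESTIMATOR

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We call a function *regular at* $\mathbf x$ if it differs from an affine function by $O(|z-\mathbf x|^2)$ near $\mathbf x$.

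On the kernel:

(W.1) $K$ is a bounded, even, compactly supported Borel probability density.

(W.2) For some $\alpha\in(0,1]$ and all $\delta\leqslant1$,
$$\int\sup_{|v-u|\leqslant\delta}|K(v)-K(u)|^2\,du\leqslant C\delta^\alpha .$$

(W.3) For some $s>0$, some integer $\rho>s$ and all $z\in\mathbb R^d$,
$$\int\Big|\sum_{l=0}^\rho(-1)^l\binom\rho lK(u+lz)\Big|^2du\leqslant C|z|^{2s}.$$

(W.4) $K(u)=K_0(|u|)$ with $K_0(t)=(1-t)^r\ell(t)\mathbf 1_{\{t<1\}}$, where $r\geqslant0$, $\ell\in C^\infty[0,1]$ and $\ell(1)>0$.

On the distribution of the data:

(D.1) $f$ is regular at $\mathbf x$ and $f(\mathbf x)>0$.

(R.1) $m$ and $\sigma^2$ are regular at $\mathbf x$, and $\sigma^2(\mathbf x)>0$.

(R.2) For each $\nu$, $\mathrm E(|Y|^\nu\mid X=z)$ is bounded on some neighborhood of $\mathbf x$.

On the bandwidths:

(H.1) $N\to\infty$ and $Nh^4=O(1)$.

(H.2) The set $\mathcal A=\{(HH^T)^{-1}:H\in\mathfrak H\}$ has nonempty interior in the space of symmetric matrices.

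Conditions (W.4) and (H.2) are needed only for a lower bound. All the others follow from the assumptions of [8], where $Nh^4=1$ and the kernel is Lipschitz, so that (W.3) holds with $s=1$. If (W.3) holds for some $s$, it holds for every smaller one.

Condition (W.4) covers the uniform kernel ($r=0$), the triangular and Epanechnikov kernels ($r=1$), the biweight ($r=2$), and the triweight and tricube ($r=3$).

**Lemma 2.1.** *Condition* (W.4) *implies* (W.2), *and it implies* (W.3) *with $s=\min(r+\frac12,\,1+\frac d2)$.*

Let $\mathcal Q$ be a cube centered at $0$ that contains the supports of all the $K_H$, and let $\|\cdot\|_{\mathfrak H}$ be the supremum norm on $\mathfrak H$. Define
$$B_n(H)=\sqrt N\int K_H(u)\{m(\mathbf x+hu)-m(\mathbf x)\}\,du,$$
$$L_n(H)=N^{-1/2}\sum_{i=1}^n\eta_iK_H(U_i),\qquad \eta_i=\lambda_n(U_i)\,\varepsilon_i,\qquad \lambda_n(u)=\frac1{f(\mathbf x)}-\frac{h\,\nabla f(\mathbf x)^Tu}{f(\mathbf x)^2}.$$

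**Lemma 2.2.** *Assume* (W.1)–(W.2), (D.1), (R.1)–(R.2) *and* (H.1). *Then*
$$\mathrm E\big(1\wedge\|R_n-B_n-L_n\|_{\mathfrak H}\big)\leqslant CN^{-1/2}.$$

## 3. RATE OF CONVERGENCE OF THE ERROR PROCESS

Let $W$ be the isonormal process (white noise) on $L^2(\mathcal Q)$, and let $G$ be the continuous version of
$$G(H)=\sigma(\mathbf x)f(\mathbf x)^{-1/2}\,W(K_H).$$
This is the centered limit process of [8]. A *coupling* is a joint law of the sample and $G$ with the given marginals. We measure the speed of convergence by
$$\mathfrak d_n=\inf_{\text{couplings}}\mathrm E\big(1\wedge\|R_n-B_n-G\|_{\mathfrak H}\big).$$
The processes are jointly Borel, so their suprema are measurable on complete probability spaces.

**Theorem 3.1.** *Assume* (W.1)–(W.2), (D.1), (R.1)–(R.2) *and* (H.1).

(i) *If* (W.3) *holds, then for large $n$*
$$\mathfrak d_n\leqslant\begin{cases}CN^{-s/d}\sqrt{\log N},&\text{if }s<d/2,\\ CN^{-1/2},&\text{if }s>d/2\text{ and }K\text{ is continuous.}\end{cases}$$

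(ii) *Let $d\geqslant2$, let* (W.4) *and* (H.2) *hold, and suppose that $s=r+\frac12\leqslant d/2$. For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and every coupling,*
$$\mathrm P\big(\|R_n-B_n-G\|_{\mathfrak H}\geqslant cN^{-s/d}\sqrt{\log N}\big)\geqslant1-\epsilon .$$

(iii) *If $\mu_3(z)=\mathrm E(\varepsilon_1^3\mid X_1=z)$ is continuous and nonzero at $\mathbf x$, then $\mathfrak d_n\geqslant cN^{-1/2}$ for large $n$.*

*The three assertions remain true if $B_n$ is changed by a deterministic function that is uniformly $O(N^{-1/2})$.*

Now take $h=n^{-1/(d+4)}$, as in [8]. If $m$ has a second-order expansion at $\mathbf x$ with Hessian $\mathscr H_m$, then $B_n$ converges uniformly to
$$B(H)=\tfrac12\int u^TH^T\mathscr H_mHu\,K(u)\,du .$$
So part (i) contains the weak convergence $R_n\Rightarrow B+G$ proved in [8]. If $m$ is $C^4$ near $\mathbf x$, the evenness of $K$ gives $\|B_n-B\|_{\mathfrak H}=O(h^2)=O(N^{-1/2})$. The theorem then describes the distance from $R_n$ to this limit itself.

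**Corollary 3.1.** *Assume* (W.1), (W.4), (D.1), (R.1)–(R.2) *and* (H.2), *and let $h=n^{-1/(d+4)}$.*

(a) *If $d>2r+1$, then $\mathfrak d_n\asymp n^{-(4r+2)/(d(d+4))}\sqrt{\log n}$.*

(b) *If $d=2r+1\geqslant2$, then $c\,n^{-2/(d+4)}\sqrt{\log n}\leqslant\mathfrak d_n\leqslant n^{-2/(d+4)+o(1)}$.*

(c) *If $d<2r+1$, then $\mathfrak d_n=O(n^{-2/(d+4)})$. This order is exact under the condition of Theorem* 3.1(iii).

For the Epanechnikov kernel, for example, the exact order is $n^{-6/(d(d+4))}\sqrt{\log n}$ in every dimension $d\geqslant4$.

*Note.* We do not determine the exact order in the borderline case (b), and we prove no analogue of part (ii) of the theorem for product kernels.

By Lemma 2.2, parts (i) and (ii) are statements about $L_n$. From now on $\kappa=s/d$. Multiplying $Y$ by a constant, we also assume that $\sigma^2(\mathbf x)=f(\mathbf x)$, so that $G(H)=W(K_H)$.

### *Coupling of the Linear Term*

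The next lemma will be applied to the observations with $U_i\in\mathcal Q$.

**Lemma 3.1.** *Assume* (W.1)–(W.3) *with $\kappa\ne\frac12$, and let $K$ be continuous if $\kappa>\frac12$. There is $\nu=\nu(\kappa)\geqslant4$ with the following property. Let $(U_i,\eta_i)$, $i\leqslant M$, be i.i.d. in $\mathcal Q\times\mathbb R$. Suppose that $U_1$ has a density bounded by $C_0$, that*
$$\mathrm E(\eta_1\mid U_1)=0,\qquad\mathrm E(|\eta_1|^{\nu+2}\mid U_1)\leqslant C_0,$$
*and that the measure $\mu(\cdot)=\mathrm E\,\eta_1^2\mathbf 1\{U_1\in\cdot\}$ has a density with values in $[1/C_0,C_0]$. Then these variables can be coupled with an isonormal process $W_\mu$ on $L^2(\mu)$ so that*
$$\mathrm E\sup_{H\in\mathfrak H}\Big|\sum_{i=1}^M\eta_iK_H(U_i)-\sqrt M\,W_\mu(K_H)\Big|\leqslant\begin{cases}CM^{1/2-\kappa}\sqrt{\log(M+1)},&\kappa<\frac12,\\ C,&\kappa>\frac12,\end{cases}$$
*where $C$ depends only on $K,s,\mathfrak H,\mathcal Q$ and $C_0$.*

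### *Geometry of Thin Ellipsoidal Shells*

Under (W.4), $K_H$ depends on $H$ only through $A=(HH^T)^{-1}$. Fix a probability measure $\Pi$ on the symmetric matrices, with a bounded density and compact support in the interior of $\mathcal A$. For small $\delta>0$ put
$$\phi_A(u)=c_\delta(\det A)^{1/4}\sum_{l=0}^d(-1)^l\binom dl e^{l\delta d/2}K_0\big(e^{l\delta}\sqrt{u^TAu}\big).$$
Here $c_\delta>0$ is chosen so that $\int\phi_A^2=1$. It does not depend on $A$.

On the shell $e^{-\delta}<\sqrt{u^TAu}<e^{-\delta/2}$ only the term $l=0$ survives, and it is at least $c\delta^r$. Hence $c_\delta\leqslant C\delta^{-s}$, where $s=r+\frac12$. For $A$ in the support of $\Pi$ we therefore have
$$\phi_A=\sum_{l=0}^d\gamma_lK_{H_l},\qquad H_l\in\mathfrak H,\quad|\gamma_l|\leqslant C\delta^{-s}.\tag{3.1}$$
Define $\mathcal T:L^2(\mathcal Q)\to L^2(\Pi)$ by $\mathcal Tv(A)=\int\phi_Av$, and let $\varrho(A,A')=\int\phi_A\phi_{A'}$.

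**Lemma 3.2.** *Under the conditions of Theorem* 3.1(ii), *for small $\delta$:*

(i) $\sup_u\int\phi_A(u)^2\,\Pi(dA)\leqslant C$;

(ii) $\|\mathcal T\|^2\leqslant C\delta^d$ *and* $\iint\varrho^2\,d\Pi\,d\Pi\leqslant C\delta^d$;

(iii) $\iint\varrho^4\,d\Pi\,d\Pi\leqslant C\delta^{d+1/12}$.

The gain in (iii) arises because a centered ellipsoid has $d(d+1)/2>d$ parameters. It is the source of the logarithm in the lower bound.

### *Distance between the Linear Term and Its Limit*

**Lemma 3.3.** *Under the conditions of Theorem* 3.1(ii), *its conclusion holds with $L_n$ in place of $R_n-B_n$.*

## 4. AUXILIARY RESULTS AND PROOFS

### *Standard Inequalities*

We use four known results.

(I.1) [7, Lemma 8]. If $(\zeta_{iv})_{v\in\mathcal N}$, $i\leqslant M$, are independent random vectors and $L=\log(2|\mathcal N|)$, then
$$\mathrm E\max_v\Big|\sum_i(\zeta_{iv}-\mathrm E\zeta_{iv})\Big|\leqslant C\Big(L\max_v\sum_i\mathrm E\zeta_{iv}^2\Big)^{1/2}+CL\Big(\mathrm E\max_{i,v}\zeta_{iv}^2\Big)^{1/2}.$$

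(I.2) [16, Chapter 2]. Write $|\zeta|_p=(\mathrm E|\zeta|^p)^{1/p}$. If $Z$ is a standard Gaussian vector, $\varphi$ is Lipschitz and $p\geqslant2$, then
$$|\varphi(Z)-\mathrm E\varphi(Z)|_p\leqslant C\sqrt p\,\big|\,\|\nabla\varphi(Z)\|\,\big|_p .$$

(I.3) [22, Theorems 2.14.2 and 2.14.5]. If a class with envelope $F$ is covered by $(C/\epsilon)^C$ brackets of $L^2$ size $\epsilon|F|_2$ for all $\epsilon\leqslant1$, then the supremum over the class of the absolute centered sums of $n$ i.i.d. terms has second moment at most $C'n\,\mathrm EF^2$.

(I.4) Dudley's bound [22, Corollary 2.2.8]. If a subset of a Hilbert space has covering numbers at most $(C/\epsilon)^C$ and lies in the ball of radius $a\leqslant C$, then the isonormal process has a continuous version on it, with expected absolute supremum at most $C'a\sqrt{\log(2+1/a)}$.

By (W.1), (W.2) and the compactness of $\mathfrak H$,
$$\int_{\mathcal Q}\ \sup_{H'\in\mathfrak H,\ \|H'-H\|\leqslant\delta}|K_{H'}-K_H|^2\,du\leqslant C\delta^\alpha.\tag{4.1}$$
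So $\{K_H\}$ has polynomial bracketing and covering numbers. Successive couplings are joined by the gluing lemma without further comment.

### *Results Involving the Kernel*

*Proof of Lemma* 2.1. If $r>0$, then $K$ is Hölder continuous. If $r=0$, its oscillation at scale $\delta$ is $O(\delta)$ outside a set of measure $O(\delta)$. This gives (W.2).

For (W.3), take $\rho>\max(r+\frac12,1+\frac d2)$ and $|z|$ small. Within distance $2\rho|z|$ of the unit sphere, the $\rho$th difference is $O(|z|^r)$. At a larger distance $t$ from the sphere, and away from the origin, it is $O(|z|^\rho t^{r-\rho})$. These regions contribute $O(|z|^{2r+1})$. Near the origin the difference is $O(|z|)$ for $|u|\leqslant2\rho|z|$ and $O(|z|^\rho|u|^{1-\rho})$ otherwise. This contributes $O(|z|^{2+d})$. ∎

Divide $\mathcal Q$ into $k_j=2^{jd}$ equal cubes, and let $V_j$ consist of the functions that are polynomials of degree less than $\rho$ on each of them. Let $\mu$ have a density bounded above and below on $\mathcal Q$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and let $P_j$ be the orthogonal projection on $V_j$. Equivalence of norms for polynomials on a cube gives
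$$\dim V_j\leqslant Ck_j,\qquad\|v\|_\infty\leqslant Ck_j^{1/2}\|v\|\quad(v\in V_j),\qquad\|P_jw\|_\infty\leqslant C\|w\|_\infty.\tag{4.2}$$
The last bound holds cube by cube. Hence $\sup_H\|K_H-P_jK_H\|_\infty\to0$ when $K$ is continuous.

Under (W.3) we also have
$$\sup_H\|K_H-P_jK_H\|\leqslant Ck_j^{-\kappa}.\tag{4.3}$$
Indeed, Plancherel's identity and averaging over $|z|\leqslant2^{-j}$ give
$$\int(1\wedge2^{-j}|\omega|)^{2\rho}|\hat K_H(\omega)|^2d\omega\leqslant C2^{-2js}.$$
The part of $K_H$ with frequencies above $2^j$ thus has norm $O(2^{-js})$. The remaining part has $\rho$th derivatives of norm $O(2^{j(\rho-s)})$. By the Poincaré inequality on each cube, it lies within $O(2^{-js})$ of $V_j$.

### *Linearization*

*Proof of Lemma* 2.2. Put $\mathbf z(u)=(1,u^T)^T$ and $\mathbf e_1=(1,0,\dots,0)^T$, and write $\lambda_n(u)=\boldsymbol\lambda^T\mathbf z(u)$. The function
$$w_n(u)=\sqrt N\{m(\mathbf x+hu)-m(\mathbf x)-h\nabla m(\mathbf x)^Tu\}$$
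is bounded on $\mathcal Q$, by (R.1) and (H.1). Define
$$S=\frac1N\sum_i(K_H\mathbf z\mathbf z^T)(U_i),\quad\mathbf t=\frac1{\sqrt N}\sum_i(K_H\mathbf z)(U_i)\varepsilon_i,\quad\mathbf a=\frac1N\sum_i(K_H\mathbf zw_n)(U_i).$$
The estimator reproduces affine functions, so $R_n=\mathbf e_1^TS^{-1}(\mathbf t+\mathbf a)$ whenever $S$ is invertible. Since $\mathrm P(U_1\in\mathcal Q)\asymp h^d$, (4.1) and (I.3) give
$$\mathrm E\|S-\mathrm ES\|_{\mathfrak H}^2+\mathrm E\|\mathbf a-\mathrm E\mathbf a\|_{\mathfrak H}^2\leqslant C/N,\qquad\mathrm E\|\mathbf t\|_{\mathfrak H}^2+\|\mathrm E\mathbf a\|_{\mathfrak H}\leqslant C.\tag{4.4}$$
For large $n$ we have $\mathrm ES\geqslant c_0I$ uniformly in $H$. The event $\mathcal E=\{\|S-\mathrm ES\|_{\mathfrak H}\leqslant c_0/2\}$ depends only on the design, and $\mathrm P(\mathcal E^c)\leqslant C/N$.

On $\mathcal Q$ we have $\lambda_n(u)f(\mathbf x+hu)=1+O(h^2)$. Since $\int uK_H=0$, it follows that
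$$(\mathrm ES)\boldsymbol\lambda=\mathbf e_1+O(h^2),\qquad\boldsymbol\lambda^T\mathrm E\mathbf a=B_n+O(h^2).$$
On $\mathcal E$, therefore, $|S^{-1}\mathbf e_1-\boldsymbol\lambda|\leqslant C(h^2+\|S-\mathrm ES\|_{\mathfrak H})$ and
$$R_n-B_n-L_n=(S^{-1}\mathbf e_1-\boldsymbol\lambda)^T(\mathbf t+\mathbf a)+\boldsymbol\lambda^T(\mathbf a-\mathrm E\mathbf a)+O(h^2).$$
Now use (4.4), the Cauchy–Schwarz inequality and $h^2\leqslant CN^{-1/2}$. ∎

### *Gaussian Interpolation*

We work in the setting of Lemma 3.1. Fix $J$; no constant below depends on it. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$. By (4.2) and (4.3),
$$\|D_jK_H\|\leqslant Ck_j^{-\kappa},\qquad\|D_jK_H\|_\infty\leqslant C\beta_j,\qquad\text{where }\beta_j=1\wedge k_j^{1/2-\kappa}.$$
Define $\xi_i\in V_J$ by $\langle\xi_i,v\rangle=\eta_iv(U_i)$ for $v\in V_J$. These vectors are centered, have identity covariance, and satisfy $\|D_j\xi_i\|^2\leqslant Ck_j\eta_i^2$. Let $Z$ be an independent standard Gaussian vector in $V_J$.

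Give $V_J$ the seminorm $\|z\|_*=\sup_H|\langle z,P_JK_H\rangle|$, and let $\mathsf W(F,F')$ be the infimum of $\mathrm E\|F-F'\|_*$ over couplings of two random vectors. By Kantorovich–Rubinstein duality and mollification, $\mathsf W(F,F')$ is the supremum of $\mathrm E\psi(F)-\mathrm E\psi(F')$ over smooth $\psi$ that are 1-Lipschitz for $\|\cdot\|_*$.

To an array $a=(a_{ij})$ with entries in $[0,1]$, $1\leqslant i\leqslant M$, $0\leqslant j\leqslant J$, we attach
$$F(a)=\sum_{i,j}a_{ij}D_j\xi_i+\sum_jb_jD_jZ,\qquad b_j=\Big(1+\sum_i(1-a_{ij}^2)\Big)^{1/2}.$$
The array of ones gives $\sum_i\xi_i+Z$, and the array of zeros gives $\sqrt{M+1}\,Z$.

We pass from the first array to the second by *moves*. A move has a column $j$, a set $I$ of rows and a size $\bar c\leqslant1$. It replaces $a_{ij}$ by $a_{ij}-c_i\geqslant0$ for $i\in I$, where $0\leqslant c_i\leqslant\bar c$. Its *cost* is the distance $\mathsf W$ between the values of $F$ before and after it. Using the array before the move, put
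$$t=\max_{i\in I,\ l\leqslant J}\frac{a_{il}}{b_l},\qquad q=1\wedge\max_{i\in I}\sum_{l=0}^J\frac{k_la_{il}^2}{b_l^2},\qquad\Theta=|I|\,q .$$

**Lemma 4.1.** *Let $p=j+2$. The cost of a move is at most*
$$C\bar c\,\big\{p^{3/2}k_j^{-\kappa}(\sqrt\Theta+t\Theta)+p\beta_j\Theta^{1/\nu}\big\}.\tag{4.5}$$
*If $|I|t^2\leqslant16$, it is also at most*
$$C\big\{k_j^{-\kappa}\sqrt{p\Theta}+p\beta_j(1+\Theta^{1/\nu})\big\}.\tag{4.6}$$

*Proof. Step* 1: *the velocity.* Perform the move at constant speed in unit time. The ratios $a_{il}/b_l$ do not increase, so $t$ and $q$ remain upper bounds. At a given time put $T_i=\sum_l(a_{il}/b_l)D_l$. Then
$$\dot F=-D_j\sum_{i\in I}c_i(\xi_i-T_iZ),$$
and $F$ is an invertible linear image of $\sum_{i\leqslant M}T_i\xi_i+Z$.

Let $(U_i',\eta_i',\xi_i')$ be independent copies of $(U_i,\eta_i,\xi_i)$, and set
$$\Delta_i=\xi_i'-\xi_i,\qquad y_i=T_i\Delta_i,\qquad\tau_i=\tanh\big(\tfrac12\langle y_i,Z\rangle-\tfrac14\|y_i\|^2\big).$$
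The involution $(\xi_i,\xi_i',Z)\mapsto(\xi_i',\xi_i,Z-y_i)$ fixes $F$ and changes the sign of $\Delta_i$. It preserves the product of the law of $(\xi_i,\xi_i')$ with Lebesgue measure. If $\mathsf n$ is the density of $Z$, it also preserves
$$\mathsf n(Z)(1+\tau_i)=\frac{2\,\mathsf n(Z)\,\mathsf n(Z-y_i)}{\mathsf n(Z)+\mathsf n(Z-y_i)}.$$
Hence $\mathrm E(\Delta_i(1+\tau_i)\mid F)=0$. Since $\mathrm E(\xi_i'\mid F)=0$, we obtain
$$\mathrm E(\xi_i\mid F)=\mathrm E(\Delta_i\tau_i\mid F).\tag{4.7}$$
For every admissible $\psi$, therefore,
$$|\mathrm E\langle\nabla\psi(F),\dot F\rangle|\leqslant\mathrm E\sup_H|\langle\Xi,D_jK_H\rangle|,\qquad\Xi=\sum_{i\in I}c_i(\Delta_i\tau_i-T_iZ).\tag{4.8}$$
It suffices to bound the right side at each time.

*Step* 2: *one direction.* Fix $v\in V_J$, and put
$$\bar\eta_i=1+|\eta_i|+|\eta_i'|,\qquad\varsigma_{il}(Z)=\mathrm E\big(\langle\Delta_i,v\rangle^2\tau_i^{2l}\mid Z\big)^{1/2},\quad l=1,2 .$$
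The moment assumption gives $\mathrm E\,\bar\eta_i^4\langle\Delta_i,w\rangle^2\leqslant C\|w\|^2$ for all $w\in V_J$.

We have $|\tau_i|\leqslant1\wedge(|\langle y_i,Z\rangle|+\|y_i\|)$ and $\|y_i\|^2\leqslant C\bar\eta_i^2\sum_lk_la_{il}^2/b_l^2$. So, for any $p\geqslant2$, the $L^p$ norm of $\tau_i$ with respect to $Z$ alone is at most $C\bar\eta_i\sqrt{pq}$. This and Minkowski's inequality yield
$$|\varsigma_{il}|_p\leqslant C(pq)^{l/2}\|v\|,\qquad\mathrm E\,\bar\eta_i^\nu\tau_i^2\leqslant Cq.\tag{4.9}$$
Since $\tanh$ is Lipschitz,
$$|\varsigma_{i1}(z)-\varsigma_{i1}(z')|^2\leqslant\|v\|_\infty^2\,\mathrm E\,\bar\eta_i^2\langle\Delta_i,T_i(z-z')\rangle^2\leqslant Ct^2\|v\|_\infty^2\|z-z'\|^2 .$$
Together with (I.2), this gives a second bound,
$$|\varsigma_{i2}|_p\leqslant|\varsigma_{i1}|_p\leqslant C\big(\sqrt q\,\|v\|+\sqrt p\,t\|v\|_\infty\big).\tag{4.10}$$

Let $\varphi_v(Z)=\mathrm E(\langle\Xi,v\rangle\mid Z)$. It has mean zero by (4.7). Since $\nabla_Z\tau_i=\frac12(1-\tau_i^2)y_i$ and $\frac12\mathrm E\langle\Delta_i,v\rangle y_i=T_iv$,
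$$\nabla\varphi_v=-\tfrac12\sum_{i\in I}c_i\,\mathrm E\big(\langle\Delta_i,v\rangle\tau_i^2y_i\mid Z\big).$$
Testing against a unit vector and using the Cauchy–Schwarz inequality, we get $\|\nabla\varphi_v\|\leqslant\bar c\,t\sum_i\varsigma_{i2}$. By (I.2),
$$|\varphi_v|_p\leqslant C\bar c\,t\sqrt p\sum_{i\in I}|\varsigma_{i2}|_p.\tag{4.11}$$
Given $Z$, the summands of $\Xi$ are independent. So (4.9) and (4.11) with $p=2$ give $|\langle\Xi,v\rangle|_2\leqslant C\bar c(\sqrt\Theta+t\Theta)\|v\|$. Summing over an orthonormal basis of the range of $D_j$,
$$\mathrm E\|D_j\Xi\|\leqslant C\bar c\,k_j^{1/2}(\sqrt\Theta+t\Theta).\tag{4.12}$$

*Step* 3: *the supremum.* Now let $p=j+2$. By (4.1), the set $\{D_jK_H\}$ contains a $k_j^{-\kappa-1/2}$-net $\mathcal N$ with $\log(2|\mathcal N|)\leqslant Cp$. By (4.12), restricting (4.8) to $\mathcal N$ causes an error of at most $C\bar ck_j^{-\kappa}(\sqrt\Theta+t\Theta)$.

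The expected maximum of $|\mathcal N|$ random variables is at most $C$ times their largest $L^p$ norm. Also, by (4.9),
$$\mathrm E\max_{i\in I,\,v\in\mathcal N}\langle\Delta_i,v\rangle^2\tau_i^2\leqslant C\beta_j^2\Big(\sum_{i\in I}\mathrm E\,\bar\eta_i^\nu\tau_i^2\Big)^{2/\nu}\leqslant C\beta_j^2\Theta^{2/\nu}.$$
Applying (I.1) conditionally on $Z$, we obtain
$$\mathrm E\max_{v\in\mathcal N}|\langle\Xi,v\rangle|\leqslant C\max_{v\in\mathcal N}\Big\{|\varphi_v|_p+\bar c\Big(p\sum_{i\in I}|\varsigma_{i1}|_p^2\Big)^{1/2}\Big\}+C\bar c\,p\beta_j\Theta^{1/\nu}.$$
Inserting (4.11) and (4.9) gives (4.5). If $|I|t^2\leqslant16$, then $t\Theta\leqslant4\sqrt\Theta$, and inserting (4.11) and (4.10) gives (4.6). ∎

*Proof of Lemma* 3.1. We may assume $M\geqslant8$. By (I.4), $\mathrm E\|Z\|_*\leqslant C$. So $\mathsf W(\sum_i\xi_i,\sqrt MZ)$ is at most $C$ plus the total cost of any sequence of moves from ones to zeros. Given a coupling of these two vectors, extend $Z$ to an isonormal process $W_\mu$. The remaining error is at most
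$$\mathrm E\sup_H\Big|\sum_i\eta_i(K_H-P_JK_H)(U_i)\Big|+\sqrt M\,\mathrm E\sup_H|W_\mu(K_H-P_JK_H)|.\tag{4.13}$$

*Case $\kappa<\frac12$.* Take $1/\nu<\frac12-\kappa$, and choose $J$ with $k_J\leqslant M<k_{J+1}$. Treat the groups of rows $I_l=\{i\leqslant M:2^l\leqslant i<2^{l+1}\}$ in increasing order of $l$. Within a group, set the columns to zero in the order $J,J-1,\dots,0$.

While $I_l$ is treated, every $b_j^2$ is at least $2^l$. So the move in column $j$ has $|I_l|t^2\leqslant1$ and $\Theta\leqslant2(k_j\wedge2^l)$. By (4.6), the total cost is at most
$$C\sqrt{\log M}\sum_{j\leqslant J}k_j^{1/2-\kappa}\Big(1+\log\frac M{k_j}\Big)+CM^{1/\nu}\log^3M\leqslant CM^{1/2-\kappa}\sqrt{\log M}.$$

The Gaussian term in (4.13) obeys the same bound, by (4.3) and (I.4). For the other term take an $M^{-C}$-net of $\mathfrak H$, so fine that the oscillation $o_H$ of the kernel around each net point has norm at most $M^{-2}$. This is possible by (4.1). By (4.2), the oscillation of $P_JK_H$ is then uniformly $O(1/M)$. The supremum is therefore bounded by
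$$\max_{\rm net}\Big|\sum_i\eta_i(K_H-P_JK_H)(U_i)\Big|+\max_{\rm net}\sum_i|\eta_i|\,o_H(U_i)+\frac CM\sum_i|\eta_i|.$$
By (I.1), (4.2) and (4.3), its mean is at most $C(M^{1/2-\kappa}\sqrt{\log M}+M^{1/\nu}\log M)$. This settles the first case.

*Case $\kappa>\frac12$.* Since $K$ is continuous, we can take $J$ so large that (4.13) is at most 1. The preceding order of moves would now give the bound $C\log M$, so we use a different one. Put
$$\gamma=\min\{\tfrac12,\tfrac13(\kappa-\tfrac12)\},\qquad\nu=3/\gamma,$$
and let $l^*$ be the largest integer with $8\cdot2^{l^*}\leqslant M$. For $0\leqslant l\leqslant l^*$ put $\Lambda_l=2^{\gamma\min(l,\,l^*-l)}$, and choose disjoint groups $I_l$ of $\lceil2^l\Lambda_l\rceil$ rows. Their sizes add up to at most $7\cdot2^{l^*}$.

Treat the groups in increasing order and, within each group, the columns in decreasing order. For $i\in I_l$, lower $a_{ij}$ from 1 to $(1-\theta_{lj})^{1/2}$, where
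$$\theta_{lj}=1\wedge(k_j^{1+\gamma}/\Lambda_l).$$

Consider the move in group $l$ and column $j$. Write $k=k_j$, $\Lambda=\Lambda_l$ and $\Omega=\max(\Lambda,k^{1+\gamma})$. The size of the move is at most $\theta_{lj}=k^{1+\gamma}/\Omega$. The preceding group ensures that
$$b_{j'}^2\geqslant\tfrac14\,2^l\min(\Lambda,k_{j'}^{1+\gamma})\qquad\text{for all }j',$$
and for $l=0$ this is trivial. In particular, $t^2\leqslant4\cdot2^{-l}$.

The columns with $k_{j'}^{1+\gamma}<\Lambda$ contribute at most $C2^{-l}$ to $q$. Among the other columns, those with $j'>j$ already vanish on $I_l$, and the rest contribute at most $C2^{-l}k/\Lambda$. Hence
$$\Theta\leqslant C\min(\Lambda+k,\,2^l\Lambda)\leqslant C\Omega,\qquad t^2\Theta\leqslant C\min\{2^{-l}(\Lambda+k),\,\Lambda\}\leqslant Ck^\gamma .$$
For the last inequality, use $\Lambda\leqslant2^{\gamma l}$ and distinguish $k\leqslant2^l$ from $k>2^l$.

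Our choice of $\nu$ gives $k^{1/2}\Omega^{1/\nu}\leqslant\Omega^{1/2}$. Also $\Omega\geqslant\Lambda^\gamma k^{1-\gamma}$. By (4.5), the cost of the move is at most
$$Cp^{3/2}k^{1+3\gamma/2-\kappa}\Omega^{-1/2}\leqslant Cp^{3/2}k^{1/2+2\gamma-\kappa}\Lambda^{-\gamma/2}\leqslant C(j+2)^{3/2}k_j^{-\gamma}\Lambda_l^{-\gamma/2}.$$
The sum over $j$ and $l$ is bounded independently of $J$ and $M$.

Since $\Lambda_{l^*}=1$, we now have $b_j^2\geqslant2^{l^*}\geqslant M/16$ for every $j$. Finish by setting the columns $J,\dots,0$ to zero, each in all rows at once. These moves have $|I|t^2\leqslant16$ and $\Theta\leqslant Ck_j$. By (4.6), together they cost at most $C\sum_j(j+2)k_j^{1/2-\kappa+1/\nu}\leqslant C$. ∎

### *Results Involving Ellipsoidal Shells*

*Proof of Lemma* 3.2. Write $u=e^y\theta$ with $|\theta|=1$. The map $v\mapsto e^{dy/2}v(e^y\theta)$ is an isometry from $L^2(\mathbb R^d)$ onto $L^2(dy\,d\theta)$. It sends $\phi_A$ to $a(A,\theta)\,\chi_\delta(y+\Phi(A,\theta))$, where
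$$\Phi=\tfrac12\log\theta^TA\theta,\qquad a=(\det A)^{1/4}e^{-d\Phi/2},$$
$$\chi(y)=e^{dy/2}K_0(e^y),\qquad\chi_\delta(y)=c_\delta\sum_{l=0}^d(-1)^l\binom dl\chi(y+l\delta).$$
Taking $A=I$ shows that $\int\chi_\delta^2$ is a constant.

The function $\chi$ vanishes for $y>0$. On $(-\infty,0)$ it is $|y|^r$ times a function that is smooth up to $0$ and decays exponentially together with its derivatives. Hence $|\chi^{(d)}(y)|\leqslant C|y|^{r-d}$. Splitting the Fourier integral at $|y|=1/|\omega|$ and integrating by parts gives $|\hat\chi(\omega)|\leqslant C(1+|\omega|)^{-r-1}$. Since $c_\delta\leqslant C\delta^{-s}$ and $2s\leqslant d$, we obtain
$$|\hat\chi_\delta(\omega)|^2\leqslant C\delta^{-2s}(1\wedge\delta|\omega|)^{2s+d}(1+|\omega|)^{-2s-1}\leqslant C\delta^d(1+|\omega|)^{d-1},\tag{4.14}$$
$$\int_{|y|>t}\chi_\delta^2\leqslant C(\delta/t)^{2d-2s}\leqslant C(\delta/t)^2\qquad(t\geqslant2d\delta).\tag{4.15}$$

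(i) For $|u|$ below a small constant, the smoothness of $K_0$ on $[0,1)$ gives $|\phi_A(u)|\leqslant Cc_\delta\delta^d\leqslant C$. For larger $|u|$ we have $\phi_A(u)^2\leqslant C\chi_\delta(y+\Phi(A,\theta))^2$. The variable $\Phi(\cdot,\theta)$ has a uniformly bounded density under $\Pi$, and (i) follows.

(ii) The formula for $\mathcal Tv(A)$ makes sense for all positive definite $A$. Let $\psi\geqslant0$ be a smooth function with compact support in the positive definite matrices, equal to 1 near the support of $\Pi$. Replacing $A$ by $e^{2b}A$ adds $b$ to $\Phi$ and leaves $a$ unchanged. Let $\hat v(\omega,\theta)$ be the Fourier transform in $y$ of the image of $v$. Plancherel's identity in $b$ gives
$$\begin{aligned}\int|\mathcal Tv|^2d\Pi&\leqslant C\iint\psi(A)\,|\mathcal Tv(e^{2b}A)|^2\,db\,dA\\&=C\int|\hat\chi_\delta(\omega)|^2\int\psi(A)\Big|\int a(A,\theta)e^{\mathrm i\omega\Phi(A,\theta)}\hat v(-\omega,\theta)\,d\theta\Big|^2dA\,d\omega.\end{aligned}$$
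The integral over $A$ is a quadratic form in $\hat v(-\omega,\cdot)$, with kernel
$$\int\psi(A)\,a(A,\theta)\,a(A,\theta')\,e^{\mathrm i\omega\{\Phi(A,\theta)-\Phi(A,\theta')\}}\,dA .$$

Put $\vartheta=\min|\theta\pm\theta'|$. All $A$-derivatives of the phase in braces are $O(\vartheta)$, because $\Phi$ is smooth and even in $\theta$. The gradient of the phase is
$$\frac12\Big(\frac{\theta\theta^T}{\theta^TA\theta}-\frac{\theta'\theta'^T}{\theta'^TA\theta'}\Big).$$
Applying this matrix to a unit vector orthogonal to $\theta'$ in the span of $\theta,\theta'$ shows that its norm is at least $c\vartheta$. After $d$ integrations by parts, the kernel is $O((1+|\omega|\vartheta)^{-d})$.

By Schur's test, the form has norm at most $C(1+|\omega|)^{1-d}$. With (4.14), this proves $\|\mathcal T\|^2\leqslant C\delta^d$. Since $\varrho$ is the kernel of $\mathcal T\mathcal T^*$, whose trace is 1, we also get $\iint\varrho^2\leqslant\|\mathcal T\|^2$.

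(iii) By (4.15) and the Cauchy–Schwarz inequality,
$$\Big|\int\chi_\delta(y)\chi_\delta(y+t)\,dy\Big|\leqslant C(1\wedge\delta/|t|)\leqslant C(\delta/|t|)^{1/4}.$$
For $A\neq A'$ in the support of $\Pi$, it follows that
$$|\varrho(A,A')|\leqslant C\delta^{1/4}\int|\theta^T(A-A')\theta|^{-1/4}d\theta\leqslant C\big(\delta/\|A-A'\|\big)^{1/4}.$$
To check the last step, replace $\theta$ by a standard Gaussian vector, which changes the integral by a constant factor. Diagonalize $A-A'$ and condition on all coordinates except the one whose eigenvalue has the largest modulus. It then suffices to note that $\sup_b\mathrm E|\zeta^2-b|^{-1/4}<\infty$ for a standard normal $\zeta$.

Thus $\varrho^2\leqslant C\delta^{1/12}$ when $\|A-A'\|>\delta^{5/6}$. By (ii), such pairs contribute $O(\delta^{d+1/12})$ to $\iint\varrho^4$. The remaining pairs have measure at most $C\delta^{5d(d+1)/12}\leqslant C\delta^{d+1/2}$, because $d\geqslant2$, and $|\varrho|\leqslant1$ on them. ∎

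### *Proofs of the Remaining Results*

Let $M$ be the number of indices with $U_i\in\mathcal Q$. It is binomial, with $\mathrm EM\asymp N$. For $v\in L^2(\mathcal Q)$ put $W_n(v)=N^{-1/2}\sum_i\eta_iv(U_i)$, so that $L_n(H)=W_n(K_H)$. Then
$$\mathrm EW_n(v)^2=\int v^2g_n,\qquad g_n(u)=\lambda_n(u)^2(\sigma^2f)(\mathbf x+hu)=1+h\,\mathbf c^Tu+O(h^2)\tag{4.16}$$
on $\mathcal Q$, for a fixed vector $\mathbf c$.

*Proof of Lemma* 3.3. Take any coupling, and adjoin $W$ with $G(H)=W(K_H)$. Every estimate below involves only marginal moments, so the constants do not depend on the coupling.

Let $\Lambda$ be a large number, to be fixed at the end, and define $\delta$ by $\delta^{-d}=\Lambda N$. Until then, constants do not depend on $\Lambda$. Put $\tilde G(A)=W(\phi_A)$ and $\tilde L(A)=W_n(\phi_A)$ on the support of $\Pi$. By (3.1),
$$\sup_A|\tilde G-\tilde L|\leqslant C\delta^{-s}\|G-L_n\|_{\mathfrak H}.\tag{4.17}$$
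Write $\langle\cdot,\cdot\rangle_\Pi$ and $\|\cdot\|_\Pi$ for the inner product and norm of $L^2(\Pi)$. The variable $\|\tilde G\|_\Pi^2$ has mean 1 and variance $2\iint\varrho^2\leqslant C\delta^d$.

*Step* 1: *projection.* Use the spaces $V_j$ with Lebesgue measure. Let $\zeta_j,\zeta_j'\in V_j$ represent the restrictions of $W_n$ and $W$ to $V_j$. Then $\mathcal T\zeta_j(A)=W_n(P_j\phi_A)$, and similarly for $\zeta_j'$. By (3.1), (4.2), (4.3) and (4.16),
$$\mathrm E\|\zeta_j\|^2+\mathrm E\|\zeta_j'\|^2\leqslant Ck_j,\qquad\mathrm E\|\tilde L-\mathcal T\zeta_j\|_\Pi^2+\mathrm E\|\tilde G-\mathcal T\zeta_j'\|_\Pi^2\leqslant C(\delta^dk_j)^{-2\kappa}.\tag{4.18}$$

*Step* 2: *$\tilde L$ is almost orthogonal to $\tilde G$.* The function $\zeta_j$ vanishes outside the union $\mathcal O$ of the cubes of level $j$ that contain an observation, and $\mathrm E|\mathcal O|\leqslant CN/k_j$.

For each $u$, the variable $\mathcal T^*\tilde G(u)=\int\phi_A(u)\tilde G(A)\,\Pi(dA)$ is centered Gaussian. By Lemma 3.2(i)–(ii), its variance is at most $\|\mathcal T\|^2\int\phi_A(u)^2\,\Pi(dA)\leqslant C\delta^d$. Hölder's inequality gives
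$$\mathrm E|\langle\tilde G,\mathcal T\zeta_j\rangle_\Pi|\leqslant(\mathrm E\|\zeta_j\|^2)^{1/2}(\mathrm E|\mathcal O|)^{1/4}\Big(\mathrm E\int_{\mathcal Q}|\mathcal T^*\tilde G|^4\Big)^{1/4}\leqslant C(\delta^dk_j)^{1/2}(N/k_j)^{1/4}.$$
Choose $j$ with $k_j\asymp\Lambda^{3/2}N$. Together with (4.18), this yields
$$\mathrm E|\langle\tilde G,\tilde L\rangle_\Pi|\leqslant C(\Lambda^{-1/8}+\Lambda^{-\kappa/2}).\tag{4.19}$$

*Step* 3: *the test function.* Let $\beta=\{(\kappa/24)\log(1/\delta)\}^{1/2}$, and define
$$\Psi=e^{-\beta^2/2}\sinh(\beta\tilde G),\qquad\Psi_1=\Psi-\beta\tilde G .$$
Each $\tilde G(A)$ is standard normal, so $\mathrm E\int|\Psi|\,d\Pi\leqslant1$. A direct Gaussian calculation gives
$$\mathrm E\,\Psi_1(A)\Psi_1(A')=\sinh(\beta^2\varrho)-\beta^2\varrho,\qquad\varrho=\varrho(A,A').$$
This has modulus at most $e^{\beta^2}|\varrho|^3$. By Lemma 3.2(iii),
$$\mathrm E\|\Psi_1\|_\Pi^2\leqslant e^{\beta^2},\qquad\mathrm E\|\mathcal T^*\Psi_1\|^2\leqslant e^{\beta^2}\iint\varrho^4\leqslant Ce^{\beta^2}\delta^{d+1/12}.$$
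Apply (4.18) again, this time with $k_j\asymp\delta^{-d-1/24}$. Write $\tilde G-\tilde L$ as $\mathcal T(\zeta_j'-\zeta_j)$ plus a remainder. The Cauchy–Schwarz inequality and $\kappa\leqslant\frac12$ give
$$\mathrm E|\langle\Psi_1,\tilde G-\tilde L\rangle_\Pi|\leqslant Ce^{\beta^2/2}\big\{(\delta^{d+1/12}k_j)^{1/2}+(\delta^dk_j)^{-\kappa}\big\}\leqslant C\delta^{\kappa/48}.\tag{4.20}$$

*Step* 4: *conclusion.* We have
$$\langle\Psi,\tilde G-\tilde L\rangle_\Pi=\beta\|\tilde G\|_\Pi^2-\beta\langle\tilde G,\tilde L\rangle_\Pi+\langle\Psi_1,\tilde G-\tilde L\rangle_\Pi .$$
By (4.19), (4.20) and Markov's inequality, we can fix $\Lambda$ so that, for large $n$, this is at least $\beta/2$ with probability at least $1-\epsilon/2$. Also $\int|\Psi|\,d\Pi\leqslant2/\epsilon$ with probability at least $1-\epsilon/2$.

When both events occur, $\sup_A|\tilde G-\tilde L|\geqslant\epsilon\beta/4$. By (4.17), we then have
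$$\|G-L_n\|_{\mathfrak H}\geqslant c\,\epsilon\,\delta^s\beta\geqslant c'N^{-\kappa}\sqrt{\log N}.\qquad∎$$

*Proof of Theorem* 3.1. (i) Let $p_n=\mathrm P(U_1\in\mathcal Q)$. Condition on the set of indices with $U_i\in\mathcal Q$. By (4.16) and (R.2), the corresponding pairs satisfy the conditions of Lemma 3.1 with $\mu(du)=(h^d/p_n)g_n(u)\,du$, and $C_0$ does not depend on $n$.

Apply that lemma and put $G_n(H)=(p_n/h^d)^{1/2}W_\mu(K_H)$. The conditional law of $G_n$ does not depend on the conditioning. So $G_n$ is independent of $M$, and it is Gaussian with covariance $\int K_HK_{H'}g_n$. Averaging over $M$, with the Cauchy–Schwarz and Jensen inequalities when $\kappa<\frac12$, shows that
$$\mathrm E\big\|L_n-(M/\mathrm EM)^{1/2}G_n\big\|_{\mathfrak H}$$
satisfies the bound claimed for $\mathfrak d_n$. The random factor can be removed, since $\mathrm E|(M/\mathrm EM)^{1/2}-1|\leqslant CN^{-1/2}$ and $\mathrm E\|G_n\|_{\mathfrak H}\leqslant C$.

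Every $K_H$ is even. The covariance of $G_n$ is therefore unchanged if $g_n$ is replaced by its even part $\bar g_n$, which is $1+O(h^2)$ by (4.16). So we may realize $G_n(H)$ as $W(K_H\bar g_n^{1/2})$. Applying (I.4) to the functions $h^{-2}K_H(\bar g_n^{1/2}-1)$ gives
$$\mathrm E\|G_n-G\|_{\mathfrak H}\leqslant Ch^2\leqslant CN^{-1/2}.$$
Lemma 2.2 completes the proof of (i).

(ii) This follows from Lemmas 2.2 and 3.3, because $N^{-1/2}=o(N^{-\kappa}\sqrt{\log N})$.

(iii) Fix $H$ and use the notation of the proof of Lemma 2.2. On $\mathcal E$,
$$R_n(H)-B_n(H)=b+\sum_i\omega_i\varepsilon_i,$$
where $b=\mathbf e_1^TS^{-1}\mathbf a-B_n(H)$ and $\omega_i=N^{-1/2}K_H(U_i)\,\mathbf e_1^TS^{-1}\mathbf z(U_i)$ depend only on the design. That proof gives $\mathrm E\,\mathbf 1_{\mathcal E}b^2\leqslant C/N$.

On $\mathcal E$ we have $\sum_iK_H(U_i)\leqslant CN$, so $\sum_i|\omega_i|^l\leqslant CN^{1-l/2}$ for $l=2,3,4$. By the law of large numbers, in probability,
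$$v_n=\sum_i\omega_i^2\sigma^2(X_i)\to v=\int K_H^2,\qquad\gamma_n=\sqrt N\sum_i\omega_i^3\mu_3(X_i)\to\gamma_\infty=\frac{\mu_3(\mathbf x)}{f(\mathbf x)^2}\int K_H^3\ne0 .$$
Both sequences are bounded on $\mathcal E$. On this event the conditional characteristic function of $R_n(H)-B_n(H)$ at a fixed $t$ is
$$\exp\big\{\mathrm itb-\tfrac12t^2v_n-\tfrac16\mathrm it^3N^{-1/2}\gamma_n+O(1/N)\big\}.$$
Take imaginary parts and then expectations. With $\bar b_n=\sqrt N\,\mathrm E\,\mathbf 1_{\mathcal E}b$, we get
$$\sqrt N\,\mathrm E\sin\{t(R_n(H)-B_n(H))\}=e^{-t^2v/2}\big(t\bar b_n-\tfrac16t^3\gamma_\infty\big)+o(1).$$
Whatever the value of $\bar b_n$, the right side is bounded away from zero for at least one of $t=1,2$. On the other hand, $\mathrm E\sin\{tG(H)\}=0$, and $|\sin ty-\sin ty'|\leqslant2(1\wedge|y-y'|)$ for these $t$. Hence $\mathfrak d_n\geqslant cN^{-1/2}$.

Finally, a change of $B_n$ by $O(N^{-1/2})$ is absorbed by the bounds in (i) and (ii), and by $b$ in (iii). ∎

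*Proof of Corollary* 3.1. Apply Lemma 2.1 and Theorem 3.1 with $N=n^{4/(d+4)}$. For the upper bound in (b), use part (i) with every $s<d/2$. In (c) we have $r>0$, so $K$ is continuous, and $\min(r+\frac12,1+\frac d2)>d/2$. ∎

## REFERENCES

1. T. B. Armstrong and M. Kolesár, A simple adjustment for bandwidth snooping, *Rev. Econom. Stud.* **85** (2018), 732–765.
2. A. A. Barker, Monte Carlo calculations of the radial distribution functions for a proton-electron plasma, *Austral. J. Phys.* **18** (1965), 119–133.
3. J. Beck, Lower bounds on the approximation of the multivariate empirical process, *Z. Wahrsch. Verw. Gebiete* **70** (1985), 289–306.
4. T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, *Probab. Theory Related Fields* **178** (2020), 827–860.
5. M. D. Cattaneo, R. P. Masini, and W. G. Underwood, Higher-order Yurinskii coupling, arXiv:2611.41795 (2026).
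6. M. D. Cattaneo and R. Yu, Strong approximations for empirical processes indexed by Lipschitz functions, *Ann. Statist.* **53** (2025); arXiv:2406.04191.
7. V. Chernozhukov, D. Chetverikov, and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, *Probab. Theory Related Fields* **162** (2015), 47–70.
8. J. A. Cristóbal and J. T. Alcalá, Error process indexed by bandwidth matrices in multivariate local linear smoothing, *J. Multivariate Anal.* **66** (1998), 207–236.
9. U. Einmahl and D. M. Mason, Gaussian approximation of local empirical processes indexed by functions, *Probab. Theory Related Fields* **107** (1997), 283–311.
10. G. Halász, On Roth's method in the theory of irregularities of point distributions, *in* "Recent Progress in Analytic Number Theory," Vol. 2, pp. 79–94, Academic Press, London, 1981.
11. L. Hörmander, Oscillatory integrals and multipliers on $FL^p$, *Ark. Mat.* **11** (1973), 1–11.
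12. J.-P. Kahane, Sur le chaos multiplicatif, *Ann. Sci. Math. Québec* **9** (1985), 105–150.
13. J. Komlós, P. Major, and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF, I, II, *Z. Wahrsch. Verw. Gebiete* **32** (1975), 111–131; **34** (1976), 33–58.
14. Y. P. Mack and H.-G. Müller, Adaptive nonparametric estimation of a multivariate regression function, *J. Multivariate Anal.* **23** (1987), 169–182.
15. H.-G. Müller and K. A. Prewitt, Multiparameter bandwidth processes and adaptive surface smoothing, *J. Multivariate Anal.* **47** (1993), 1–21.
16. G. Pisier, Probabilistic methods in the geometry of Banach spaces, *in* "Probability and Analysis," Lecture Notes in Math., Vol. 1206, pp. 167–241, Springer-Verlag, Berlin, 1986.
17. The positivity barrier in empirical-to-Gaussian approximation, preprint, arXiv:2612.19842 (2026).
18. E. Rio, Local invariance principles and their application to density estimation, *Probab. Theory Related Fields* **98** (1994), 21–45.
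19. K. F. Roth, On irregularities of distribution, *Mathematika* **1** (1954), 73–79.
20. Y. Ruan, Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions, arXiv:2611.33258 (2026).
21. D. Ruppert and M. P. Wand, Multivariate locally weighted least squares regression, *Ann. Statist.* **22** (1994), 1346–1370.
22. A. W. van der Vaart and J. A. Wellner, "Weak Convergence and Empirical Processes," Springer-Verlag, New York, 1996.
23. A. Yu. Zaitsev, Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments, *ESAIM Probab. Statist.* **2** (1998), 41–108.
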